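\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\veps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Pp}{P^{\perp}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Sym}{Sym}

\title{Learning Smoothed Mixtures of Linear Regressions\\ with Nearly Linear Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture of $k$ linear regressions in $\R^d$, in which every component has its own unknown Gaussian covariance, can be learned from $\tilde O(d)$ samples, but at a cost exponential in $k$ (Li and Liang, 2018). That work left open whether this cost is necessary, and whether smoothed analysis can remove it while keeping the nearly linear dependence on $d$. We address both questions. When the weight vectors are slightly perturbed and the dimension is at least a polynomial in the other parameters, we learn them with $\tilde O(d)\poly(k)$ samples in time $\tilde O(d^2)\poly(k)$. The covariances remain worst case. The main step is a dimension reduction that does not need Gaussian inputs: it works for mixtures of distributions with a Poincar\'e inequality, even when an arbitrary gate chooses the component as a function of the input. Without the perturbation, statistical query and low-degree algorithms need about $\min\{d^2,\,d\,e^{\tilde\Omega(\sqrt k)}\}$ samples, even for orthonormal weights, equal proportions and a constant condition number. With a condition number polynomial in $k$, the exponential factor becomes $e^{\Omega(k)}$.
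\end{abstract}

\section{Introduction}

This paper concerns the cost of learning Mixtures of Linear Regressions (MLR) with many components in high dimension. An observation $(x,y)$ comes from one of $k$ components, whose identity is hidden. In component $i$, the input $x\in\R^d$ has distribution $\cD_i$ and the label is $y=\ip{w_i}{x}$, possibly with noise. The task is to find the weights $w_1,\dots,w_k$.

Nearly all guarantees for this task assume that the $\cD_i$ are equal, and usually that they are standard Gaussian. Li and Liang~\cite{LL} allowed Gaussians with different unknown covariances. They showed that $\tilde O(d)$ samples suffice for fixed $k$, although the covariances have $\Theta(d^2)$ parameters. Their bound is exponential in $k$. They suggested that this may be unavoidable in the worst case, and posed the problem of avoiding it by smoothed analysis without losing near linearity in $d$. Since then the standard Gaussian case has been solved in polynomial time~\cite{CQW}. To our knowledge both questions about different covariances have remained open.

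We give a smoothed algorithm and a worst-case lower bound. Suppose that an adversary fixes the instance and then each $w_i$ receives a random perturbation of length about $\rho$. Our algorithm uses $\tilde O(d)$ samples and $\tilde O(d^2)$ time, with polynomial dependence on $k$, on $1/\rho$, on the condition number and on the inverse of the smallest proportion. It requires $d$ to exceed a fixed polynomial in these parameters. The same sample bound holds for non-Gaussian inputs and for mixtures of experts with an arbitrary gate, where the running time gains an additive exponential term. In the other direction, if the covariances may depend on the weights, then an efficient statistical query or low-degree algorithm with subquadratic sample complexity must pay a factor exponential in a power of $k$.

The algorithm rests on one observation. The perturbation of $w_i$ defines a linear feature of $x$ that affects the label in component $i$ only. Contracting two fourth-order moments with this feature isolates the normal equations of component $i$. We do not know the feature, but its existence forces any subspace that is closed under those moments to contain $w_i$.

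\paragraph{Organization.} Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:result} states the results. Section~\ref{sec:overview} explains the ideas. The algorithm and its key lemmas are in Section~\ref{sec:algo}, and the hard instance is in Section~\ref{sec:lower}. All proofs are in the appendix.

\section{Related Work}\label{sec:related}

For standard Gaussian inputs, tensor initialization gives nearly linear sample complexity under non-degeneracy conditions on the weights~\cite{ZJD,YCS}. Assuming only separation, Chen, Li and Song~\cite{CLS} use $\tilde O(d)e^{\tilde O(\sqrt k)}$ samples. Diakonikolas and Kane~\cite{DK20} reach quasi-polynomial time. Building on implicit moment tensors~\cite{DK25}, Cao, Qi and Wang~\cite{CQW} recently obtained time $\poly(d,k)$. All of these results use the fact that the input distribution is common to the components and known.

Different covariances have mostly been studied for Gaussian mixtures without labels. Ge, Huang and Kakade~\cite{GHK} learn smoothed mixtures in polynomial time when $d\ge\Omega(k^2)$. They perturb and estimate the covariances, so their sample complexity is at least quadratic in $d$. Anderson et al.~\cite{ABBKS} cluster separated centered Gaussians in time $d^{O(1)}f(1/p_{\min})$ for a rapidly growing $f$.

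Several of our ingredients are borrowed. Splitting a mixture when its covariances differ in Frobenius norm is the partial clustering idea of~\cite{BDJKKV}. The use of the fourth cumulant to find directions on which all covariances agree is from~\cite{ABBKS}. Growing a subspace by adaptive moment tests is familiar from multi-index models~\cite{CKM}. The principle that random projections behave like Gaussian variables goes back to~\cite{DF,HL}. Our local step is a form of trimmed least squares~\cite{SS}. The new parts are the identities of Lemma~\ref{lem:key} and the closure argument that uses them.

Our lower bound follows the hidden subspace method~\cite{DKS17}. Matching three moments conditionally on the label was introduced for robust regression in~\cite{DKS19} and developed in~\cite{ABCS}. There the matching is done by arbitrary outliers, whereas here every point must come from one of $k$ noiseless Gaussian regressions. Deriving both kinds of lower bound from the moments of one correlation follows~\cite{BBHLS}.

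\section{Problem Definition and Our Results}\label{sec:result}

We use a model that contains both MLR and mixtures of linear experts. There are at most $k$ \emph{populations} of inputs and $k$ \emph{components}. A sample $(x,y)$ is generated by drawing a population $\ell$ and then
\begin{equation}\label{eq:model}
x\sim\cD_\ell,\qquad z\sim\mathrm{gate}(\cdot\mid x,\ell),\qquad y=\ip{w_z}{x}+\xi .
\end{equation}
The gate is an arbitrary unknown rule, possibly random, with values in $[k]$. Given $(\ell,x,z)$, the noise $\xi$ is $\cN(0,\varsigma_z^2)$ with unknown $\varsigma_z\in[0,\sigma]$.

\paragraph{Notations.} $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. For a symmetric tensor $Z$, we write $Z[a]$ for its contraction with $a$ in one index, $Z[a,b]=Z[a][b]$, and $Z|_S$ for its restriction to a subspace $S$. Time counts arithmetic operations on real numbers.

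\paragraph{Assumptions.} The parameters $k$, $\sigma\ge1$, $p_{\min}>0$ and $\rho\in(0,1]$ are known.
\begin{enumerate}
\item[\textbf{(A1)}] Each $\cD_\ell$ satisfies the Poincar\'e inequality $\Var f\le\sigma^2\E\|\nabla f\|^2$. Also $C_\ell:=\E_\ell[xx^\top]\preceq\sigma^2I$, and $\Pr_\ell(|\ip ax|\le t)\le\sigma t$ for all unit $a$ and all $t>0$.
\item[\textbf{(A2)}] Each population and each component has probability at least $p_{\min}$.
\item[\textbf{(A3)}] $w_i=\bar w_i+\rho g_i$ with $\|\bar w_i\|\le1$. The $g_i\sim\cN(0,I/d)$ are independent, and are drawn after the $\bar w_i$ and the law of $(\ell,x,z,\xi)$ are fixed.
\end{enumerate}

The \emph{Gaussian case} is $z=\ell$ and $\cD_i=\cN(0,C_i)$ with $I\preceq C_i\preceq\sigma^2I$. It satisfies \textbf{(A1)}, and for $\xi=0$ it is the model of~\cite{LL}. Assumption \textbf{(A1)} also covers well-conditioned strongly log-concave inputs with bounded means, and general log-concave ones at the price of a factor $O(\sqrt{\log d})$ in $\sigma$~\cite{Klartag}. The gate may be any partition of the input space, provided it is fixed before the perturbation. The $\bar w_i$ need not be distinct.

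\paragraph{Our results.} Let $Q$ be any integer with
$$Q\ge\max\Big\{Q_0,\ \frac{k\sigma}{\rho\,p_{\min}}\Big\}.$$
Here and below $Q_0$ and $c_0$ are absolute constants. Probabilities are over the perturbation, the samples and the algorithm.

\begin{theorem}[Main]\label{thm:main}
Consider the Gaussian case with \textbf{(A2)}, \textbf{(A3)} and $d\ge Q^{c_0}$. Algorithm~\ref{alg:all} uses $d\cdot\poly(Q,\log d)$ samples and time $d^2\cdot\poly(Q,\log d)$. With probability at least $1-1/Q$ it outputs $v_1,\dots,v_k$ such that, after relabeling,
$$\|v_i-w_i\|\le1/Q\qquad\text{for all }i\in[k].$$
If $\xi=0$, the error can be made at most any $\veps\in(0,1)$, with $\log(d/\veps)$ in place of $\log d$.
\end{theorem}

\begin{theorem}[General inputs and arbitrary gates]\label{thm:general}
Assume model~\eqref{eq:model}, \textbf{(A1)}--\textbf{(A3)} and $d\ge Q^{c_0}$. With the samples, time and success probability of Theorem~\ref{thm:main}, one can find a subspace of dimension $\poly(Q)$ that is within distance $1/Q$ of every $w_i$. If $\xi=0$, one can recover all weights to error $\veps$ with $d\cdot\poly(Q,\log(d/\veps))$ samples in time
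$$d^2\cdot\poly(Q,\log(d/\veps))+e^{\poly(Q)}.$$
\end{theorem}

The next theorem shows that \textbf{(A3)} cannot be dropped. A statistical query (SQ) algorithm submits Borel functions $q(x,y)\in[0,1]$. The oracle $\mathrm{VSTAT}(n)$, which models $n$ samples, may return any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p=\E q$~\cite{FGRVX}.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $k$ be a sufficiently large multiple of $6$, let $\sigma\ge16$, let $s\ge10$ be even, and let $d\ge16sk^3$. There are noiseless instances $\mathsf P_U$ of the Gaussian case, indexed by the matrices $U\in\R^{d\times k}$ with orthonormal columns, with proportions $1/k$ and with the columns of $U$ as weights, such that the following holds for uniformly random $U$ and
$$n\le\frac{c}{s^2k^6}\,\min\Big\{d^2,\ d\exp\Big(c\min\big\{k,\ \sigma\sqrt{k/\log k}\big\}\Big)\Big\}.$$
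\begin{enumerate}
\item There is a valid $\mathrm{VSTAT}(n)$ oracle against which any algorithm with at most $2^{s/2}$ queries and $k$ output vectors comes within $1/2$ of some weight with probability at most $1/10$.
\item There is a law $\mathsf P_0$, with $x$ and $y$ independent, such that every polynomial $\psi$ of degree at most $s$ in $n$ samples has $|\E_U\E_{\mathsf P_U}\psi-\E_{\mathsf P_0}\psi|\le\frac1{10}\sqrt{\Var_{\mathsf P_0}\psi}$.
\end{enumerate}
\end{theorem}

Consequently, for fixed $\gamma\in(0,1]$, an efficient algorithm of either type with $\tilde O(d^{2-\gamma})f(k,\sigma)$ samples needs $f\ge e^{\Omega(\sqrt{k/\log k})}$ at $\sigma=16$, and $f\ge e^{\Omega(k)}$ at $\sigma=\sqrt{k\log k}$. The obstacle is computational. Indeed $O(k^2d)$ samples determine the weights, since almost surely only a true weight fits more than $kd$ of them exactly. The weights in the hard instance are orthonormal, so a non-degeneracy condition on the weights alone, as in~\cite{YCS}, cannot replace smoothing.

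Table~\ref{tab} compares the results. The theorem of~\cite{LL} appears in two forms: the coefficient of $d$ is polynomial in $k$ in its Section~3 and exponential in $k$ in its Appendix~C. We quote the second, since Theorem~\ref{thm:lower} excludes the first for SQ algorithms.

\begin{table}[h]
\centering\small
\begin{tabular}{c|c|c|c}
\hline
& inputs & weights & samples\\\hline
\cite{CLS} & $\cN(0,I)$ & separated & $\tilde O(d)\,e^{\tilde O(\sqrt k)}$\\
\cite{CQW} & $\cN(0,I)$ & arbitrary & $\poly(d,k)$\\
\cite{LL} & $\cN(0,C_i)$ & separated & $\tilde O(d)\,k^{O(k)}+k^{O(k^2)}$\\\hline\hline
Theorem~\ref{thm:main} & $\cN(0,C_i)$ & smoothed & $\tilde O(d)\poly(k)$\\
Theorem~\ref{thm:general} & Poincar\'e, any gate & smoothed & $\tilde O(d)\poly(k)$, extra time $e^{\poly(k)}$\\
Theorem~\ref{thm:lower} & $\cN(0,C_i)$ & orthonormal & at least $\tilde\Omega(\min\{d^2,d\,e^{\tilde\Omega(\sqrt k)}\})/k^6$\\\hline
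\end{tabular}
\caption{Noiseless recovery with equal proportions and constant $\sigma$, $\rho$ and separation. The last three rows assume $d\ge\poly(k)$. The last row is for SQ and low-degree algorithms.}\label{tab}
\end{table}

\section{Overview}\label{sec:overview}

\paragraph{What the perturbation reveals.} Suppose first that there is one population, with $\E xx^\top=I$. Let $H_2(x)=xx^\top-I$ and let $H_3(x)$ be the third Hermite tensor, so $H_3(x)[a]=\ip ax H_2(x)-ax^\top-xa^\top$. Define
\begin{equation}\label{eq:MT}
M=\Cov(y^2,H_2(x)),\quad T=\Cov(y,H_3(x)),\quad A_i=\E[1_{z=i}\,xx^\top],\quad \pi_i=\Pr(z=i).
\end{equation}
The feature $\ip{g_i}x$ behaves like a Gaussian variable independent of the adversary's choices, and it enters $y$ only when $z=i$. Integration by parts then suggests that a multiple $u_i$ of $g_i$ satisfies
$$T[u_i]\approx A_i-\pi_iI,\qquad Mu_i\approx2A_iw_i .$$

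\paragraph{Closed subspaces.} We cannot hope to identify $u_i$, because $\bar w_i$ may itself look random. Instead we find a subspace $V$ that contains the range of $M$ and the range of $T[a]$ for every $a\in V$. By symmetry $T[a]u_i=T[u_i]a$, so $V$ is invariant under $A_i$. It also contains $A_iw_i$, and therefore contains $w_i$. We build $V$ one vector at a time. Each step needs only a few matrices in operator norm, which costs $\tilde O(d)$ samples, and uses up a fixed amount of the Frobenius norm of $M$ or $T$.

For one population these norms are bounded by the Poincar\'e inequality. For several populations they may be large. In that case the vectors found so far span a small space in which some populations are far apart, so we split the data and recurse.

\paragraph{Inside the subspace.} In the Gaussian case, all covariances act in the same way on $u_i$. We find the directions of $V$ with this property. On them the problem is MLR with identity covariance and linearly independent weights, which tensor decomposition solves. This gives computable substitutes for the $u_i$, and hence the normal equations of every component.

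\paragraph{The hard instance.} A component whose label has density $\phi$ contributes a term $y^2\phi(y)$ to the second moment of $x$ given $y$. This term is a derivative of a Gaussian with respect to its precision. A numerical differentiation formula cancels it, up to an exponentially small error, using bounded changes to the covariances of the other components.

\section{Algorithm}\label{sec:algo}

We present the dimension reduction, then the warm start, and then the full algorithm. Let $\delta=Q^{-c_1}$ for a large absolute constant $c_1$. We write $X\lesssim Y$ if $X\le Q^{O(1)}Y$, \emph{where the exponent does not depend on $c_1$}. We write $X\approx Y$ if $\|X-Y\|\lesssim\delta$. The constants $c_0$ and $Q_0$ are chosen after $c_1$, and in particular $d^{-1/4}\le\delta$. Set $m=Q^{c_2}\delta^{-2}$ and $\eta=\delta/(10m)$, where $c_2$ is fixed in the proof of Lemma~\ref{lem:closure}. Here w.h.p.\ means with probability at least $1-Q^{-3}$. Every estimate uses fresh samples.

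\subsection{Reducing the Dimension}

A \emph{group} is a known region $R\subseteq\R^d$ together with an unknown nonempty set $J$ of populations, such that $\Pr_\ell(1_{x\in R}\ne1_{\ell\in J})\le ke^{-Q}$ for every $\ell$. We start from $R=\R^d$. Inside a group, the quantities in~\eqref{eq:MT} refer to the law conditioned on $\ell\in J$. We estimate them from the samples in $R$ (Lemma~\ref{lem:estimate}).

To \emph{whiten} a group, we find a symmetric $B$ with $\|B\|,\|B^{-1}\|\lesssim1$ and $\|B\,\E_J[xx^\top]B-I\|\le\eta$. We then replace $x,w_i,g_i$ by $Bx,B^{-1}w_i,B^{-1}g_i$. The labels do not change, and \textbf{(A1)} still holds with a parameter $\lesssim1$. Statements about a group use these coordinates. We write $\bar C=\E_J[xx^\top]$, $P$ for the projection onto $V$, and $\Pp=I-P$.

\begin{algorithm}[ht]
\caption{\textsc{Reduce}$(R)$}
\begin{enumerate}
\item Whiten. Set $V=\{0\}$, and let $N_0$ be a symmetric estimate of $M$ with error at most $\eta$.
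\item For $s=1,\dots,m$:
\begin{enumerate}
\item Let $G=\sum_{j<s}\Pp N_j^2\Pp$. By the power method find a unit $a_s\perp V$ with $a_s^\top Ga_s\ge\|G\|/2$.
\item If $a_s^\top Ga_s<\delta^2$, leave the loop.
\item Add $a_s$ to $V$ and record $N_ja_s$ for all $j<s$. Let $N_s$ be a symmetric estimate of $T[a_s]$ with error at most $\eta$.
\end{enumerate}
\item Let $S$ be spanned by $V$, the recorded vectors, and $m^2$ fresh inputs $x$.
\item Run \textsc{Split}$(R,S)$. If it returns two regions, run \textsc{Reduce} on each. Otherwise call the group \emph{final} and output $(R,B,V)$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Split}$(R,S)$}
\begin{enumerate}
\item For $r=2$ and then $r=3$, with the thresholds $\zeta_r\lesssim1$ from the proof of Lemma~\ref{lem:split}:
\begin{enumerate}
\item Estimate the covariance of the random symmetric tensor $H_r(x)|_S$ to operator norm error $1$.
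\item If its top eigenvalue exceeds $(20k\zeta_r)^2+1$, let $A$ be a unit top eigenvector. Draw $Q^2$ inputs and sort the values $\ip A{H_r(x)}$ of those in $R$. Cut $R$ by comparing $\ip A{H_r(x)}$ with the midpoint of the widest gap, and return the two parts.
\end{enumerate}
\item Return \emph{stop}.
\end{enumerate}
\end{algorithm}

\begin{lemma}[Splitting]\label{lem:split}
W.h.p., \textsc{Split} either returns two groups whose sets of populations partition $J$, or it stops and
\begin{equation}\label{eq:cert}
\Var_J\ip A{H_r(x)}\lesssim\|A\|_F^2\qquad\text{for $r=2,3$ and all symmetric $A\in S^{\otimes r}$.}
\end{equation}
\end{lemma}

Thus \textsc{Reduce} is called fewer than $2k$ times. In a final group, \eqref{eq:cert} shows that $V$ is closed and that the populations have similar second moments.

\begin{lemma}[Closure]\label{lem:closure}
W.h.p., if a call of \textsc{Reduce} declares its group final, then:
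\begin{enumerate}
\item $\|\Pp M\|\le2\delta$, and $\|\Pp T[a]\|\le2\delta$ for all unit $a\in V$.
\item $\|(C_\ell-C_{\ell'})|_V\|_F\lesssim1$ and $\|C_\ell-C_{\ell'}\|_F\lesssim\delta\sqrt d$ for all $\ell,\ell'\in J$.
\end{enumerate}
\end{lemma}

The next lemma is the only place where the perturbation is used.

\begin{lemma}[Key identities]\label{lem:key}
The following holds w.h.p.\ over $g_1,\dots,g_k$. In the original coordinates, $\|w_i\|\le3$ and $\|w_i-w_j\|\ge\rho$ for $i\ne j$. In every whitened group that satisfies part~2 of Lemma~\ref{lem:closure}, there are vectors $u_1,\dots,u_k$ of norm $\lesssim1$ with
\begin{gather}
T[u_i]\approx A_i-\pi_iI,\qquad Mu_i\approx2A_iw_i,\label{eq:key}\\
C_\ell u_i\approx u_i,\qquad \E_\ell[y\ip{u_i}x]\approx{\textstyle\Pr_\ell}(z=i)\qquad(\ell\in J).\label{eq:key2}
\end{gather}
\end{lemma}

\begin{lemma}[Dimension reduction]\label{lem:reduce}
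Assume the conclusions of Lemmas~\ref{lem:closure} and~\ref{lem:key}. In a final group, every $i$ with $\pi_i\ge p_{\min}$ satisfies
$$\Pp A_iP\approx0,\qquad\Pp A_iw_i\approx0,\qquad\Pp w_i\approx0 .$$
\end{lemma}

\subsection{Warm Start inside the Subspace}

In the Gaussian case we run Algorithm~\ref{alg:start} on each final group. All its tensors live on $V$, so we can estimate them to Frobenius error $\delta$.

\begin{algorithm}[ht]
\caption{\textsc{GaussianStart}$(R,B,V)$}\label{alg:start}
\begin{enumerate}
\item Estimate the fourth cumulant tensor $K$ of $Px$ by $\hat K$. Let $W\subseteq V$ be spanned by the right singular vectors of $u\mapsto\hat K[u]$ with singular value at most $\sqrt\delta$.
\item Apply tensor decomposition (Lemma~\ref{lem:tensor}) to estimates of $\frac12\E_J[y^2H_2(x)]|_W$ and $\frac16\E_J[y^3H_3(x)]|_W$. Call the output $\{(\hat\pi_i,\hat\beta_i)\}$.
\item Let $\{\hat u_i\}$ be the dual basis of $\{\hat\beta_i\}$ in their span.
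\item Compute $v_i=\frac12\big(\hat T[\hat u_i]|_V+\hat\pi_iI\big)^{-1}\hat M|_V\,\hat u_i$, and output the vectors $Bv_i$.
\end{enumerate}
\end{algorithm}

\begin{lemma}[Gaussian warm start]\label{lem:start}
In the Gaussian case, assume the conclusions of Lemmas~\ref{lem:closure} and~\ref{lem:key}. W.h.p., Algorithm~\ref{alg:start} outputs $|J|$ vectors that match $\{w_i\}_{i\in J}$ with error $\lesssim\delta^{1/8}$.
\end{lemma}

For general inputs we search the subspace exhaustively.

\begin{lemma}[General warm start]\label{lem:search}
Let $\xi=0$ and $r<\rho/2$, and assume the first conclusion of Lemma~\ref{lem:key}. Put $\gamma=(p_{\min}r/(4k\sigma))^2$. Given a subspace of dimension $D$ within $\gamma/2$ of every $w_i$, one can w.h.p.\ find all weights to error $r$ using $n=\poly(Q,D,\log(1/\gamma))$ samples and time $O(ndD)+\poly(n)\gamma^{-O(kD)}$.
\end{lemma}

\subsection{Learning All the Weights}

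Without noise, a warm start can be refined quickly. Let $\lambda=p_{\min}^3/(8\sigma^2)$, and let $\Gamma$ be a large constant times $\sigma^3/\lambda$. Given $v$ and a bound $r\ge\|v-w_i\|$, we repeat
\begin{equation}\label{eq:step}
v\leftarrow v+\sigma^{-2}\,\hat\E\big[1_{|y-\ip vx|\le\Gamma r}\,(y-\ip vx)\,x\big],\qquad r\leftarrow\Big(1-\frac\lambda{2\sigma^2}\Big)r,
\end{equation}
where $\hat\E$ averages fresh samples in the original coordinates.

\begin{lemma}[Refinement]\label{lem:refine}
Let $\xi=0$ and assume the first conclusion of Lemma~\ref{lem:key}. There is an explicit $r_0<\rho/2$ with $1/r_0\lesssim1$ such that, if $\|v-w_i\|\le r_0$, iteration~\eqref{eq:step} w.h.p.\ reaches error $\veps$ using $d\cdot\poly(Q,\log(1/\veps))$ samples and $O(d)$ time per sample.
\end{lemma}

\begin{algorithm}[ht]
\caption{Learning a smoothed mixture}\label{alg:all}
\begin{enumerate}
\item Run \textsc{Reduce}$(\R^d)$. Let $V^*$ be the sum of the spaces $BV$ over the final groups.
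\item In the Gaussian case, run \textsc{GaussianStart} on each final group. Otherwise, if $\xi=0$, search $V^*$ by Lemma~\ref{lem:search} with $r=r_0$.
\item If $\xi=0$, refine each of the $k$ vectors by~\eqref{eq:step}.
\end{enumerate}
\end{algorithm}

\section{Lower Bound without Smoothing}\label{sec:lower}

This section and Appendix~\ref{app:lower} have their own notation. Let $k=6m$ and $\kappa=\sigma^2/8\ge32$. Divide the coordinates of $\R^k$ into $m$ blocks of six, and each block into two triples. Let $\gamma=(1,1,1,-1,-1,-1)$, and let $\gamma_a\in\R^k$ be its copy in block $a$. The construction has parameters $\lambda_a\in[\kappa,2\kappa]$ and $e_{ab}\in[-\frac1{12},\frac1{12}]$ for $a\ne b$.

For $a\in[m]$ and $j\in[6]$, component $(a,j)$ generates $(x',y)\in\R^k\times\R$ by
$$y\sim\cN(0,1/\lambda_a),\qquad x'\mid y\ \sim\ \cN\big(\gamma(j)\,y\,\gamma_a,\ \Sigma_{a,j}\big).$$
The matrix $\Sigma_{a,j}$ is block diagonal. Block $b\ne a$ equals $I+e_{ab}\gamma\gamma^\top$. Block $a$ is diagonal, with $0$ at position $j$, with $3/2$ at the other two positions of that triple, and with $1$ on the other triple. Hence $x'$ is a centered Gaussian whose coordinate $(a,j)$ equals $y$.

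Mix the components with equal proportions. Under $\mathsf P_U$, the pair $(U^\top x,y)$ has this law, and the part of $x$ orthogonal to $U$ is an independent standard Gaussian. Under $\mathsf P_0$, the label has the same marginal and $x\sim\cN(0,I)$ is independent of it. With $H_t$ the $t$-th Hermite tensor, put
$$\alpha_t=\frac1{t!}\,\E_y\big\|\E[H_t(x')\mid y]\big\|_F^2 .$$

\begin{lemma}[Moment matching]\label{lem:match}
The parameters can be chosen so that $\alpha_1=\alpha_3=0$ and $\alpha_2=O(e^{-L/2})$ for some $L=\Omega(\min\{k,\sigma\sqrt{k/\log k}\})$.
\end{lemma}

Each $\mathsf P_U$ is singular with respect to $\mathsf P_0$, but averaging over $U$ removes the singularity.

\begin{lemma}[Correlation]\label{lem:corr}
Let $N_*=\min\{d^2,de^{L/2}\}$. For $1\le r\le s$, the signed measure $\nu_r=\E_U(\mathsf P_U-\mathsf P_0)^{\otimes r}$ has a density with respect to $\mathsf P_0^{\otimes r}$. Its squared $L^2$ norm is at most $\beta^r$, where $\beta=O(s^2k^6/N_*)$.
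\end{lemma}

\section{Conclusion}

With different covariances and nearly linear sample size, the dependence on $k$ is polynomial once the weights have a small random part independent of the rest of the instance. Without such a part it is at least exponential in a power of $k$, for SQ and low-degree algorithms.

The results have limits. The polynomials are large and the algorithm needs $d\ge Q^{c_0}$. This restricts $\rho$, and the error in the noisy case, to be at least a small inverse power of $d$. We do not know whether the exhaustive search in Theorem~\ref{thm:general} can be avoided, or whether Theorem~\ref{thm:lower} extends to all efficient algorithms under a standard hardness assumption.

\begin{thebibliography}{99}\small
\bibitem{ABCS} D. Adil, J. B{\l}asiok, H. Chen, D. N. Sridharan. On efficient robust regression with subquadratic samples. arXiv:2605.18042.
\bibitem{AGHKT} A. Anandkumar, R. Ge, D. Hsu, S. Kakade, M. Telgarsky. Tensor decompositions for learning latent variable models. JMLR, 2014.
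\bibitem{ABBKS} P. Anderson, M. Bafna, R.-D. Buhai, P. Kothari, D. Steurer. Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures. arXiv:2411.12438.
\bibitem{BDJKKV} A. Bakshi, I. Diakonikolas, H. Jia, D. Kane, P. Kothari, S. Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians. STOC 2022.
\bibitem{BBHLS} M. Brennan, G. Bresler, S. Hopkins, J. Li, T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. COLT 2021.
\bibitem{CQW} Y. Cao, H. Qi, H. Wang. Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.
\bibitem{CKM} S. Chen, A. Klivans, R. Meka. Learning deep ReLU networks is fixed-parameter tractable. FOCS 2021.
\bibitem{CLS} S. Chen, J. Li, Z. Song. Learning mixtures of linear regressions in subexponential time via Fourier moments. STOC 2020.
\bibitem{DF} P. Diaconis, D. Freedman. Asymptotics of graphical projection pursuit. Ann. Statist., 1984.
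\bibitem{DK20} I. Diakonikolas, D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. FOCS 2020.
\bibitem{DK25} I. Diakonikolas, D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. FOCS 2025.
\bibitem{DKS17} I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
\bibitem{DKS19} I. Diakonikolas, W. Kong, A. Stewart. Efficient algorithms and lower bounds for robust linear regression. SODA 2019.
\bibitem{FGRVX} V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. J. ACM, 2017.
\bibitem{GHK} R. Ge, Q. Huang, S. Kakade. Learning mixtures of Gaussians in high dimensions. STOC 2015.
\bibitem{GS} F. G\"otze, H. Sambale. Higher order concentration in presence of Poincar\'e-type inequalities. High Dimensional Probability VIII, 2019.
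\bibitem{HL} P. Hall, K.-C. Li. On almost linearity of low dimensional projections from high dimensional data. Ann. Statist., 1993.
\bibitem{HK} D. Hsu, S. Kakade. Learning mixtures of spherical Gaussians: moment methods and spectral decompositions. ITCS 2013.
\bibitem{Klartag} B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. Ars Inveniendi Analytica, 2023.
\bibitem{LL} Y. Li, Y. Liang. Learning mixtures of linear regressions with nearly optimal complexity. COLT 2018. arXiv:1802.07895.
\bibitem{SS} Y. Shen, S. Sanghavi. Iterative least trimmed squares for mixed linear regression. NeurIPS 2019.
\bibitem{Tref} L. N. Trefethen. \emph{Spectral Methods in MATLAB}. SIAM, 2000.
\bibitem{Tropp15} J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 2015.
\bibitem{Tropp16} J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. High Dimensional Probability VII, 2016.
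\bibitem{YCS} X. Yi, C. Caramanis, S. Sanghavi. Solving a mixture of many random linear equations by tensor decomposition and alternating minimization. arXiv:1608.05749.
\bibitem{ZJD} K. Zhong, P. Jain, I. Dhillon. Mixed linear regression with multiple components. NIPS 2016.
\end{thebibliography}

\appendix

\section{Proofs for Reducing the Dimension}

Write $\|\cdot\|_q$ for the $L^q$ norm under one population. Lemma~\ref{lem:poincare} and \textbf{(A1)} give, for $q\ge2$ and symmetric $A$,
\begin{equation}\label{eq:moments}
\|\ip ax\|_q\lesssim q\|a\|,\qquad\|x^\top Ax-\ip A{C_\ell}\|_q\lesssim q^2\|A\|_F .
\end{equation}
The second bound follows from the first and the inequality $\big\|\,\|\nabla f\|\,\big\|_q^2\le\sum_j\|\partial_jf\|_q^2$. Also, under any mixture of the populations, an event $\mathcal E$ of probability $\pi$ satisfies
\begin{equation}\label{eq:smallball}
\E[1_{\mathcal E}\,xx^\top]\succeq\frac{\pi^3}{8\sigma^2}I,
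\end{equation}
because $|\ip ax|\le\pi/(2\sigma)$ has probability at most $\pi/2$ for unit $a$.

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $f=\ip A{H_r(x)}$, where $A\in S^{\otimes r}$ is symmetric and $\|A\|_F=1$. Suppose that a number $\zeta_r\ge1$ satisfies $\|f-\E_\ell f\|_Q\le\zeta_r/e$ for all such $A$ and all $\ell\in J$. Then $\Var_\ell f\le\zeta_r^2$ and $\Pr_\ell(|f-\E_\ell f|>\zeta_r)\le e^{-Q}$.

If the eigenvalue test in round $r$ does not fire, every such $f$ has variance at most $(20k\zeta_r)^2+2$. If it fires, the chosen $f$ has variance at least $400k^2\zeta_r^2$. The means $\E_\ell f$ then have variance at least $399k^2\zeta_r^2$, so two consecutive means differ by at least $30\zeta_r$. W.h.p.\ the drawn inputs in $R$ are exactly those from $J$, every population of $J$ appears, and every value is within $\zeta_r$ of its own mean. So the widest gap has length at least $28\zeta_r$. Its midpoint is at least $13\zeta_r$ away from every mean, and there are means on both sides. The cut therefore partitions $J$ and adds at most $e^{-Q}$ to the error of the region. Each region results from fewer than $k$ cuts.

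It remains to choose $\zeta_r\lesssim1$. For $r=2$ use~\eqref{eq:moments}. Round $3$ is reached only when \eqref{eq:cert} holds for $r=2$. Since $\Var_J(x^\top Ax)\ge p_{\min}\ip A{C_\ell-\bar C}^2$, this gives
\begin{equation}\label{eq:frob}
\|(C_\ell-\bar C)|_S\|_F\lesssim1\qquad(\ell\in J).
\end{equation}
As $\dim S\le3m^2$, we also have $\|(\bar C-I)|_S\|_F\le\sqrt3\,m\eta\le1$. Now $\partial_j\ip A{H_3(x)}=3\ip{A[e_j]}{H_2(x)}$, which by~\eqref{eq:moments} and~\eqref{eq:frob} has $L^q$ norm $\lesssim q^2\|A[e_j]\|_F$. Lemma~\ref{lem:poincare} yields $\|f-\E_\ell f\|_q\lesssim q^3$. Take $q=Q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
Both $y$ and $y^2$ have variance $\lesssim1$. So \eqref{eq:cert} and Cauchy--Schwarz give
\begin{equation}\label{eq:energy}
\|M|_S\|_F^2+\|T|_S\|_F^2\lesssim1 .
\end{equation}
Let $N_0^*=M$ and $N_j^*=T[a_j]$, and let $P_S$ be the projection onto $S$. If $a_s$ was added to $V$, then $\sum_{j<s}\|N_ja_s\|^2\ge\delta^2$ and each $N_ja_s$ lies in $S$. Hence
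$$\sum_{j<s}\|P_SN_j^*a_s\|^2\ge(\delta-\sqrt m\,\eta)^2\ge\delta^2/4 .$$
The $a_s$ are orthonormal vectors of $S$, so the sum of these quantities over $s$ is at most the left side of~\eqref{eq:energy}. If $m$ vectors were added, that side would be at least $Q^{c_2}/4$. We fix $c_2$ so that this is impossible. The loop was therefore left with $\|G\|<2\delta^2$. For every unit $u\perp V$ we get $\sum_j\|N_j^*u\|^2\le(\sqrt2\delta+\sqrt m\,\eta)^2\le4\delta^2$. Expanding $a$ in the basis $(a_j)$ and applying Cauchy--Schwarz proves part~1.

The first bound of part~2 follows from~\eqref{eq:frob}. For the second, let $D=C_\ell-C_{\ell'}$. Except with probability $Q^{-10}$, population $\ell$ supplies $n\ge p_{\min}m^2/2$ of the fresh inputs placed in $S$. Let $X$ be the average of $xx^\top/d$ over them. By~\eqref{eq:moments},
$$\E\|X\|_F^2\lesssim\frac1n+\frac1d,\qquad\E\ip XD=\frac{\tr(DC_\ell)}d,\qquad\Var\ip XD\lesssim\frac1d .$$
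The matrix $X$ is supported on $S$, so \eqref{eq:frob} gives $|\ip XD|\lesssim\|X\|_F$. By Markov's inequality, except with probability $O(Q^{-10})$,
$$|\tr(DC_\ell)|/d\lesssim n^{-1/2}+d^{-1/2}\lesssim\delta^2 .$$
The same holds for $\ell'$. Subtracting gives $\|D\|_F^2\lesssim\delta^2d$. Finish with a union bound over pairs.
\end{proof}

For the key identities we first show that a random linear feature obeys approximate Gaussian integration by parts.

\begin{lemma}\label{lem:stein}
Fix a population in the original coordinates, with second moment $C$ and $\tau=\tr C/d$. Fix a function $\varphi$ of $(x,z,\xi)$ with $\|\varphi\|_4\lesssim1$. Let $g\sim\cN(0,I/d)$, $t=\ip gx$ and $h=Cg$. With probability $1-Q^{-10}$ over $g$,
\begin{align*}
\E[\varphi t]&\approx0,&\E[\varphi t^2]&\approx\tau\,\E\varphi,\\
\E[\varphi tx]&\approx(\E\varphi)h,&\E[\varphi t^2x]&\approx\tau\,\E[\varphi x],\\
\E[\varphi txx^\top]&\approx h\,\E[\varphi x]^\top+\E[\varphi x]h^\top,&\E[\varphi t^2xx^\top]&\approx\tau\,\E[\varphi xx^\top]+2(\E\varphi)hh^\top,
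\end{align*}
and $\E[\varphi t^3x]\approx3\tau(\E\varphi)h$. These expectations are over $(x,z,\xi)$ only.
\end{lemma}

\begin{proof}
Define symmetric tensors $H_r^C$ by $\sum_r\ip{H^C_r(x)}{a^{\otimes r}}/r!=\exp(\ip ax-a^\top Ca/2)$. Then $H_1^C=x$ and $H_2^C=xx^\top-C$. For any vector $v$, with $t_v=\ip vx$ and $h_v=Cv$,
\begin{align*}
H_3^C[v]&=t_vH_2^C-h_vx^\top-xh_v^\top,\\
H_4^C[v]&=t_vH_3^C-3\Sym(h_v\otimes H_2^C),\\
H_4^C[v,v]&=(t_v^2-\ip{h_v}v)H_2^C-2t_v(h_vx^\top+xh_v^\top)+2h_vh_v^\top .
\end{align*}
Let $Z_r=\E[\varphi H_r^C]$. By~\eqref{eq:moments} and Cauchy--Schwarz, every function $\psi$ has $\|\E[\psi x]\|\lesssim\|\psi\|_2$ and $\|\E[\psi H_2^C]\|_F\lesssim\|\psi\|_2$. So for unit $v$,
\begin{equation}\label{eq:slices}
\|Z_1\|,\ \|Z_2\|_F,\ \|Z_3[v]\|_F,\ \|Z_4[v,v]\|_F\ \lesssim\ 1 .
\end{equation}

Summing over an orthonormal basis gives $\|Z_3\|_F^2\lesssim d$, and the case $\varphi=1$ gives $\|\E H_3^C\|_F^2\lesssim d$. For symmetric $A$ we have $\partial_j\ip A{H_3^C}=3\ip{A[e_j]}{H_2^C}$, so $\Var\ip A{H_3^C}\lesssim\|A\|_F^2$ by the Poincar\'e inequality. Now write
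$$Z_4[v]=\Cov(\varphi t_v,H_3^C)+\ip{Z_1}v\,\E H_3^C-3\Sym(h_v\otimes Z_2).$$
The first and last terms have Frobenius norm $\lesssim1$. Summing over a basis gives $\|Z_4\|_F^2\lesssim d+\|Z_1\|^2d\lesssim d$.

We next contract with $g$. For $r=1,2$, $\E_g\|Z_r[g]\|^2=\|Z_r\|_F^2/d\lesssim1/d$. The matrix $Z_3[g]$ is a Gaussian series with variance parameter
$$\frac1d\Big\|\sum_jZ_3[e_j]^2\Big\|=\frac1d\max_{\|v\|=1}\|Z_3[v]\|_F^2\lesssim\frac1d,$$
so $\E_g\|Z_3[g]\|\lesssim\sqrt{\log d/d}$ by Lemma~\ref{lem:matrix}. For $r=2,3,4$, the mean of $Z_r[g,g]$ is the contraction of $Z_r$ with $I/d$. By~\eqref{eq:slices} and $\|I/d\|_F=d^{-1/2}$, its operator norm is $\lesssim d^{-1/2}$. The deviation from the mean has expected squared Frobenius norm $2\|Z_r\|_F^2/d^2\lesssim1/d$. Finally, $\ip hg$ has mean $\tau$ and variance $\lesssim1/d$.

By Markov's inequality, with the stated probability we have $\|g\|\le2$, $\ip hg\approx\tau$, $Z_r[g]\approx0$ for $r=1,2,3$, and $Z_r[g,g]\approx0$ for $r=2,3,4$. Writing out the $Z_r[g]$ gives the left column of the lemma. Writing out the $Z_r[g,g]$ and substituting the earlier relations gives the right column. For the last claim, multiply the relation for $\E[\varphi t^2xx^\top]$ by $g$.
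\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We begin in the original coordinates. By Gaussian norm concentration and Markov's inequality, except with probability $Q^{-4}$,
\begin{equation}\label{eq:good}
\|g_i\|\le2,\qquad\|w_i-w_j\|\ge\rho\quad(i\ne j),\qquad\|(C_\ell-C_{\ell'})g_i\|\lesssim\|C_\ell-C_{\ell'}\|_F/\sqrt d
\end{equation}
for all indices. For the middle bound, use the part of $g_i-g_j$ orthogonal to $\bar w_i-\bar w_j$.

Fix $i$ and $\ell$, and condition on the $g_j$ with $j\ne i$, each of norm at most $2$. Put $\chi=1_{z=i}$, $t=\ip{g_i}x$, $h=C_\ell g_i$ and $\tau_\ell=\tr C_\ell/d$. Then $y=f+\rho\chi t$, where $f$ does not depend on $g_i$. Apply Lemma~\ref{lem:stein} to $\varphi\in\{1,\chi,f,\chi f,f^2\}$ and expand $y$. This gives
\begin{equation}\label{eq:stein}
\begin{aligned}
\E_\ell[t]&\approx0,\qquad\E_\ell[txx^\top]\approx h\,\E_\ell[x]^\top+\E_\ell[x]h^\top,\qquad\E_\ell[yt]\approx\rho\tau_\ell\,\E_\ell\chi,\\
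\E_\ell[ytxx^\top]&\approx\rho\tau_\ell\,\E_\ell[\chi xx^\top]+h\,\E_\ell[yx]^\top+\E_\ell[yx]h^\top,\\
\E_\ell[y^2tx]&\approx2\rho\tau_\ell\,\E_\ell[\chi yx]+\E_\ell[y^2]\,h .
\end{aligned}
\end{equation}
The second line uses $\E_\ell[yx]\approx\E_\ell[fx]+\rho(\E_\ell\chi)h$. In the third line, both sides are
$$\approx\E_\ell[f^2]\,h+2\rho\tau_\ell\,\E_\ell[\chi fx]+3\rho^2\tau_\ell(\E_\ell\chi)h .$$
By a union bound, \eqref{eq:good} and~\eqref{eq:stein} hold w.h.p.\ for all $i$ and $\ell$.

The rest is deterministic, so the group may depend on the perturbation. Whitening leaves $t$ unchanged and multiplies $x$ and $h$ by $B$. Thus \eqref{eq:stein} stays true in the new coordinates, with the original numbers $\tau_\ell$. Fix $\tau=\tau_{\ell_0}$ for some $\ell_0\in J$. By~\eqref{eq:smallball}, $\tau\ge1/(8\sigma^2)$. Part~2 of Lemma~\ref{lem:closure} and~\eqref{eq:good} show that $\tau_\ell\approx\tau$ and, in the new coordinates, $C_\ell g_i\approx\bar Cg_i\approx g_i$ for all $\ell\in J$. Setting $u_i=g_i/(\rho\tau)$ proves~\eqref{eq:key2}.

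Now replace $h$ by $g_i$ and $\tau_\ell$ by $\tau$ in~\eqref{eq:stein}, and average over $J$. We obtain
$$\E_JH_3(x)[g_i]\approx0,\qquad\E_J\big[yH_3(x)[g_i]\big]\approx\rho\tau(A_i-\pi_iI),$$
$$Mg_i=\E_J[y^2tx]-\E_J[y^2]\,\bar Cg_i\approx2\rho\tau\,\E_J[\chi yx].$$
The noise is conditionally centered, so $\E_J[\chi yx]=A_iw_i$. This proves~\eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
For unit $a\in V$, the symmetry of $T$ gives
$$\Pp A_ia=\Pp(A_i-\pi_iI)a\approx\Pp T[u_i]a=\Pp T[a]u_i\approx0 .$$
Similarly $2\Pp A_iw_i\approx\Pp Mu_i\approx0$. Let $w'=\Pp w_i$. Then $\Pp A_iw'=\Pp A_iw_i-\Pp A_iPw_i\approx0$. By~\eqref{eq:smallball}, $\|w'\|^2\lesssim\ip{w'}{A_iw'}\lesssim\delta\|w'\|$.
\end{proof}

\section{Proofs for the Warm Start}

\begin{proof}[Proof of Lemma~\ref{lem:start}]
All indices range over $J$. Here $\pi_j\ge p_{\min}$ and $A_j=\pi_jC_j$. Put $b_j=C_jw_j=\E_j[yx]$ and $F_j=(C_j-\bar C)|_V$. Lemma~\ref{lem:closure} gives $\|F_j\|_F\lesssim1$, and Lemma~\ref{lem:reduce} gives $PC_j\Pp\approx0$ and $\Pp b_j\approx0$. Together with~\eqref{eq:key2} these imply
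\begin{equation}\label{eq:inst}
F_jPu_i\approx0,\qquad\ip{b_j}{Pu_i}\approx1_{i=j}.
\end{equation}

\emph{Step 1.} Write $F_j(a,b)=a^\top F_jb$. By Isserlis' formula,
$$K(u,a,b,c)=\sum_j\pi_j\big[F_j(u,a)F_j(b,c)+F_j(u,b)F_j(a,c)+F_j(u,c)F_j(a,b)\big].$$
So $\|\hat K[Pu_i]\|_F\lesssim\delta$, and $Pu_i$ is at distance $\lesssim\sqrt\delta$ from $W$. Conversely, a unit $u\in W$ has $\|K[u]\|_F\le2\sqrt\delta$. From $K(u,u,u,u)=3\sum_j\pi_jF_j(u,u)^2$ we get $|F_j(u,u)|\lesssim\delta^{1/4}$. For unit $a\in V$, it follows that
$$2\sum_j\pi_jF_j(u,a)^2=K(u,u,a,a)-\sum_j\pi_jF_j(u,u)F_j(a,a)\lesssim\delta^{1/4}.$$
Write $\simeq$ for equality up to an error $\lesssim\delta^{1/8}$ in operator norm. We have shown that
\begin{equation}\label{eq:homog}
C_j|_V\,u\simeq u\qquad\text{for all unit }u\in W .
\end{equation}

\emph{Steps 2 and 3.} Let $\beta_j$ be the projection of $b_j$ onto $W$. By~\eqref{eq:inst}, $\ip{\beta_j}{Pu_i}\simeq1_{i=j}$. So the matrix with columns $\beta_j$ has a left inverse of norm $\lesssim1$. For unit $a\in W$ let $\theta_j=a^\top C_ja-1\simeq0$. Isserlis' formula gives
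\begin{align*}
\E_j\big[y^2(\ip ax^2-1)\big]&=2\ip{\beta_j}a^2+\theta_j\,\E_jy^2,\\
\E_j\big[y^3(\ip ax^3-3\ip ax)\big]&=6\ip{\beta_j}a^3+9\theta_j\ip{\beta_j}a\,\E_jy^2 .
\end{align*}
The two tensors in step~2 are therefore $\simeq\sum_j\pi_j\beta_j^{\otimes2}$ and $\simeq\sum_j\pi_j\beta_j^{\otimes3}$. By Lemma~\ref{lem:tensor} we obtain $|J|$ pairs with $\hat\pi_i\simeq\pi_i$ and $\hat\beta_i\simeq\beta_i$. Hence $\hat u_i\in W$, $\|\hat u_i\|\lesssim1$ and $\ip{b_j}{\hat u_i}\simeq1_{i=j}$.

\emph{Step 4.} Again by Isserlis' formula, for every $u$,
\begin{align*}
T[u]&=\sum_j\pi_j\big[\ip{b_j}u(C_j-I)+b_ju^\top(C_j-I)+(C_j-I)ub_j^\top\big],\\
Mu&=\sum_j\pi_j\big[2\ip{b_j}ub_j+(\E_jy^2)(C_j-\bar C)u\big].
\end{align*}
By~\eqref{eq:homog}, $T[\hat u_i]|_V+\hat\pi_iI\simeq\pi_iC_i|_V$ and $\frac12PM\hat u_i\simeq\pi_iPb_i\simeq\pi_iC_i|_V\,Pw_i$. The inverse of $\pi_iC_i|_V$ has norm $\lesssim1$. So $v_i\simeq Pw_i\simeq w_i$, and multiplying by $B$ returns to the original coordinates.
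\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Take a $\gamma/2$-net of the ball of radius $3$ in the subspace. For a $k$-tuple from the net, define the loss $\Pr(\min_j|y-\ip{v_j}x|>\sqrt\gamma)$. Output a tuple with the least empirical loss. By Hoeffding's inequality and a union bound, w.h.p.\ every loss is estimated within $p_{\min}/8$.

Some tuple has $\|v_i-w_i\|\le\gamma$ for all $i$. By Chebyshev's inequality its loss is at most $k\sigma^2\gamma\le p_{\min}/4$. If some $w_i$ is farther than $r$ from every entry of a tuple, then by \textbf{(A1)} the loss is at least $p_{\min}-k\sigma\sqrt\gamma/r=3p_{\min}/4$. So the output has an entry within $r$ of each $w_i$. These entries are distinct because $2r<\rho$. The samples are projected onto the subspace only once, which gives the time bound.
\end{proof}

\section{Proofs for Learning All the Weights}

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
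Let $A=\E[1_{z=i}\,xx^\top]$ under the full mixture. By~\eqref{eq:smallball}, $\lambda I\preceq A\preceq\sigma^2I$. Suppose $e=w_i-v$ has $\|e\|\le r\le\rho/2$. Along a unit direction $a$, the expectation of the average in~\eqref{eq:step} differs from $Ae$ for two reasons. The discarded samples of component $i$ contribute at most
$$\frac{\E\big[\ip ex^2|\ip ax|\big]}{\Gamma r}=O(\sigma^3r/\Gamma)\le\frac{\lambda r}8 .$$
By \textbf{(A1)}, the probability that a sample is from another component and is kept is at most $2k\sigma\Gamma r/\rho$. Such samples contribute at most $\Gamma r\sigma(2k\sigma\Gamma r/\rho)^{1/2}$. This is at most $\lambda r/8$ when
$$r\le r_0:=\frac{\rho\lambda^2}{128k\sigma^3\Gamma^3}.$$

Each summand has expected squared norm at most $\Gamma^2r^2\sigma^2d$. Let $T_0\lesssim\log(2/\veps)$ be the number of steps. By Chebyshev's inequality, batches of size $dT_0Q^{O(1)}$ w.h.p.\ make the sampling error at most $\lambda r/4$ in every step. The new error is then at most $(1-\lambda/\sigma^2)r+\lambda r/(2\sigma^2)$, which is the new value of $r$.
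\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:general}]
The lemmas are invoked $O(k)$ times, so all their conclusions hold with probability at least $1-1/Q$. The sets $J$ of the final groups partition the populations. Thus $\Pr(z=i)$ is a weighted average of the values of $\pi_i$ in these groups, and one of them has $\pi_i\ge p_{\min}$. By Lemma~\ref{lem:reduce}, each $w_i$ is at distance $\lesssim\delta$ from $V^*$, and $\dim V^*\le km$. In the Gaussian case, Lemma~\ref{lem:start} gives exactly $k$ vectors with error $\lesssim\delta^{1/8}$.

The exponents hidden in these bounds do not depend on $c_1$. We choose $c_1$ so that both errors are below $1/Q$, below $r_0$, and below the value $\gamma/2$ of Lemma~\ref{lem:search} for $r=r_0$. The accuracy claims then follow, using Lemmas~\ref{lem:search} and~\ref{lem:refine} when $\xi=0$.

Apart from the search and the refinement, the algorithm makes $\poly(Q)$ estimates, each from $d\cdot\poly(Q,\log d)$ samples (Lemma~\ref{lem:estimate}). No $d\times d$ matrix is formed, and a product of $B$ or $N_j$ with a vector takes time $d^2\poly(Q,\log d)$. The power method needs $O(\log d)$ products with $G$ to fail with probability at most $d^{-1}$. Membership in a region depends on $\poly(Q)$ linear forms. All other computations take place in dimension $\poly(Q)$.
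\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:match}]
Under $\cN(\mu,\Sigma)$, the means of $H_1,H_2,H_3$ are
$$\mu,\qquad\mu\mu^\top+\Sigma-I,\qquad\mu^{\otimes3}+3\Sym(\mu\otimes(\Sigma-I)).$$
Fix $a$ and $y$. The six components $(a,j)$ have equal posterior probability. The mean is $y\gamma_a$ on one triple and $-y\gamma_a$ on the other. Over either triple, $\Sigma_{a,j}-I$ averages to $\sum_{b\ne a}e_{ab}\gamma_b\gamma_b^\top$. So the first and third moments cancel, and $\alpha_1=\alpha_3=0$.

Let $\phi_a$ be the density of $\cN(0,1/\lambda_a)$ and let $p=\frac1m\sum_a\phi_a$. Then
\begin{equation}\label{eq:second}
p(y)\,\E[H_2(x')\mid y]=\frac1m\sum_a\psi_a(y)\gamma_a\gamma_a^\top,\qquad\psi_a(y)=y^2\phi_a(y)+\sum_{b\ne a}e_{ba}\phi_b(y).
\end{equation}

We take each $\lambda_a$ from the Chebyshev nodes $\vartheta_j=\kappa(3+x_j)/2$, where $x_j=\cos(j\pi/L)$ and $0\le j\le L$. Let $D_{ij}$ be the derivative at $\vartheta_i$ of the $j$-th Lagrange polynomial of these nodes. By the formula for the Chebyshev differentiation matrix~\cite[Chapter~6]{Tref}, the number $\frac\kappa2|D_{ij}|$ is at most $2/|x_i-x_j|$ if $i\ne j$, equals $|x_j|/(2(1-x_j^2))$ if $0<i=j<L$, and equals $(2L^2+1)/6$ if $i=j\in\{0,L\}$. The distance from $x_j$ to the nearest other node is $\Omega((1+\min\{j,L-j\})/L^2)$. Therefore
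$$\max_i|D_{ij}|=O\Big(\frac{L^2}{\kappa(1+\min\{j,L-j\})}\Big).$$

Assign at least $2+36\max_i|D_{ij}|$ blocks to node $j$. This requires $O(L+L^2\log(2L)/\kappa)$ blocks. That is at most $m$ when $L$ is a small constant times $\min\{k,\sigma\sqrt{k/\log k}\}$. Assign any remaining blocks arbitrarily. If block $a$ is at node $i$, divide the amount $2\sqrt{\vartheta_i/\vartheta_j}\,D_{ij}$ equally among the coefficients $e_{ba}$ with $b\ne a$ at node $j$. Then $|e_{ba}|\le2\sqrt2/36<1/12$.

Let $G(\lambda)=e^{-\lambda y^2/2}$. With this choice,
$$\psi_a(y)=-2\sqrt{\frac{\vartheta_i}{2\pi}}\Big(G'(\vartheta_i)-\sum_jD_{ij}G(\vartheta_j)\Big)=-2\sqrt{\frac{\vartheta_i}{2\pi}}\ \frac{G^{(L+1)}(\vartheta)}{(L+1)!}\prod_{j\ne i}(\vartheta_i-\vartheta_j)$$
for some $\vartheta\in[\kappa,2\kappa]$, by the interpolation remainder formula. The product $\prod_{j\ne i}|x_i-x_j|$ equals $L2^{1-L}$ at interior nodes and twice that at the ends. So the product above is at most $4L(\kappa/4)^L$ in absolute value. Put $u=\kappa y^2/2$. Using $u^{L+1}/(L+1)!\le3^{L+1}e^{u/3}$, we get
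$$|\psi_a(y)|=O\big(L(3/4)^L\kappa^{-1/2}e^{-2u/3}\big).$$
The node $\kappa$ is used, so $p(y)\ge\frac1m\sqrt{\kappa/2\pi}\,e^{-u}$. The matrices $\gamma_a\gamma_a^\top$ are orthogonal and have squared norm $36$. By~\eqref{eq:second},
$$\alpha_2=\frac{18}{m^2}\sum_a\int\frac{\psi_a^2}p\,dy=O\big(L^2(9/16)^L\big)=O(e^{-L/2}).\qedhere$$
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:corr}]
For $\theta\in[0,1)$, let $\mathsf P_U^\theta$ be the law obtained by replacing $x$ with $\theta x+\sqrt{1-\theta^2}\,\cN(0,I)$. Let $\Lambda_U^\theta$ be its density with respect to $\mathsf P_0$. Its Hermite expansion is
$$\Lambda_U^\theta(x,y)=\sum_t\frac{\theta^t}{t!}\big\langle\E[H_t(x')\mid y],\,H_t(U^\top x)\big\rangle .$$
For $\|F\|<1$, the density of $\cN(\mu,I+F)$ relative to $\cN(0,I)$ has squared norm $\det(I-F^2)^{-1/2}\exp(\mu^\top(I-F)^{-1}\mu)$. In our components $-I\preceq\Sigma_{a,j}-I\preceq I/2$, the conditional mean has squared norm $6y^2$, and $\Var y\le1/32$. Apply Jensen's inequality to the mixture given $y$. For $\omega\in[0,1)$ this gives
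\begin{equation}\label{eq:gen}
\sum_t\omega^t\alpha_t=\|\Lambda_U^{\sqrt\omega}\|^2\le(1-\omega^2)^{-k/2}\,\E e^{12y^2}\le2(1-\omega^2)^{-k/2}.
\end{equation}

If $\omega\le k^{-1/2}$, then \eqref{eq:gen} at the point $k^{-1/2}$ gives $\sum_{t\ge4}\omega^t\alpha_t\le4k^2\omega^4$. If $\omega>k^{-1/2}$, then $k^2\omega^4>1$ and \eqref{eq:gen} applies directly. So for two frames $U,U'$ with $\omega=\|U^\top U'\|<1$,
\begin{equation}\label{eq:pair}
|\ip{\Lambda_U^\theta}{\Lambda_{U'}^\theta}-1|\le\sum_{t\ge1}\omega^t\alpha_t\le(\alpha_2\omega^2+4k^2\omega^4)(1-\omega^2)^{-k/2}.
\end{equation}

Let $U,U'$ be independent and uniform. Each entry of $U^\top U'$ is distributed as a coordinate of a random unit vector. Hence $(\E\omega^{2q})^{1/q}\le2qk^2/d$ for every integer $q\ge1$. Next, $1-\omega^2\ge\det(I-U'^\top UU^\top U')$. Generating $U'$ by Gram--Schmidt from Gaussian vectors shows that this determinant is a product of independent $\mathrm{Beta}(\frac{d-k-j+1}2,\frac k2)$ variables, $j=1,\dots,k$. A $\mathrm{Beta}(a,b)$ variable $X$ has $\E X^{-q}=\prod_{i=1}^q\frac{a+b-i}{a-i}\le e^{qb/(a-q)}$ for integers $q<a$. Since $d\ge16sk^3$, we get $\E(1-\omega^2)^{-rk}\le e^{2rk^3/d}\le2$. By Cauchy--Schwarz and~\eqref{eq:pair},
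$$\big\|\E_U(\Lambda_U^\theta-1)^{\otimes r}\big\|^2=\E_{U,U'}\big(\ip{\Lambda_U^\theta}{\Lambda_{U'}^\theta}-1\big)^r\le\Big[O\Big(\frac{\alpha_2sk^2}d+\frac{s^2k^6}{d^2}\Big)\Big]^r\le\beta^r .$$

This bound is uniform in $\theta$, and $\mathsf P_U^\theta\to\mathsf P_U$ weakly as $\theta\to1$. So $|\int f\,d\nu_r|\le\beta^{r/2}\|f\|_{L^2(\mathsf P_0^{\otimes r})}$ for all bounded continuous $f$. The Riesz representation theorem gives the required density.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first check the covariances. In component $(a,j)$, the vector $x'$ has covariance $\Sigma_{a,j}+\gamma_a\gamma_a^\top/\lambda_a\preceq2I$. Outside block $a$ it is at least $I/2$. Let $u$ be a unit vector in block $a$, and let $u'$ be $u$ without its coordinate $j$. Then
$$1\le2\ip\gamma u^2+11\|u'\|^2\le4\kappa\big(\ip\gamma u^2/\lambda_a+\|u'\|^2\big).$$
So the covariance is at least $I/(4\kappa)$. Multiplying both $x$ and $y$ by $\sqrt{4\kappa}$ preserves the weights and gives $I\preceq C_i\preceq\sigma^2I$. For small $c$, the hypothesis on $n$ implies $n\beta\le1/101$.

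\emph{Part 1.} The oracle answers a query $q$ with $p_0=\E_{\mathsf P_0}q$ whenever this is valid, and with $p=\E_{\mathsf P_U}q$ otherwise. Let $F(U)=p-p_0$. If $p_0$ is invalid, then $nF^2>p(1-p)$ and $nF^2>|F|$. In that case
$$\Var_{\mathsf P_0}q\le p_0(1-p_0)\le p(1-p)+|F|<2nF^2 .$$
By Lemma~\ref{lem:corr}, $\E_UF^s=\int(q-p_0)^{\otimes s}d\nu_s\le(\beta\Var_{\mathsf P_0}q)^{s/2}$. By Markov's inequality, $p_0$ is invalid with probability at most $(2n\beta)^{s/2}\le2^{-s}$.

Fix the algorithm's random choices and run it on the answers $p_0$. This run does not depend on $U$, and it is the actual run except with probability $2^{-s/2}$. A fixed vector is within $1/2$ of a uniform unit vector with probability at most $2/d$. So the success probability is at most $2^{-s/2}+2k^2/d\le1/10$.

\emph{Part 2.} Let $\psi-\E_{\mathsf P_0}\psi=\sum_A\psi_A$ be the Hoeffding decomposition under $\mathsf P_0^{\otimes n}$. Here $A$ ranges over nonempty sets of at most $s$ samples. The polynomials $\psi_A$ are orthogonal and centered in each argument. Therefore
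$$|\E_U\E_{\mathsf P_U}\psi_A|=\Big|\int\psi_A\,d\nu_{|A|}\Big|\le\beta^{|A|/2}\|\psi_A\|_2 .$$
By Cauchy--Schwarz, the squared difference of the two means is at most $\Var_{\mathsf P_0}\psi\cdot\sum_{r\ge1}(n\beta)^r\le\Var_{\mathsf P_0}\psi/100$.
\end{proof}

\section{Tools}

The first three statements are known.

\begin{lemma}[Moments under a Poincar\'e inequality; see~\cite{GS}]\label{lem:poincare}
If a law satisfies $\Var f\le\sigma^2\E\|\nabla f\|^2$ for all locally Lipschitz $f$, then $\|f-\E f\|_q\le O(q\sigma)\big\|\,\|\nabla f\|\,\big\|_q$ for all $q\ge2$.
\end{lemma}

\begin{lemma}[Matrix concentration~\cite{Tropp15,Tropp16}]\label{lem:matrix}
For fixed symmetric $d\times d$ matrices $X_j$ and independent standard Gaussians $\gamma_j$, we have $\E\|\sum_j\gamma_jX_j\|\le(2\log(2d)\|\sum_jX_j^2\|)^{1/2}$. For independent centered symmetric random matrices $X_j$,
$$\E\Big\|\sum_jX_j\Big\|=O\Big(\sqrt{\log d}\,\Big\|\sum_j\E X_j^2\Big\|^{1/2}+\log d\,\big(\E\max_j\|X_j\|^2\big)^{1/2}\Big).$$
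\end{lemma}

\begin{lemma}[Tensor decomposition: whitening~\cite{HK} and the robust power method {\cite[Theorem~5.1]{AGHKT}}]\label{lem:tensor}
Let $r\le k$ and $\pi_j\in[1/\Lambda,1]$, and let the matrix with columns $\beta_1,\dots,\beta_r\in\R^D$ have $r$ singular values in $[1/\Lambda,\Lambda]$, where $\Lambda\ge2$. Suppose $\sum_j\pi_j\beta_j^{\otimes2}$ and $\sum_j\pi_j\beta_j^{\otimes3}$ are given with operator norm error $\epsilon$, where $\epsilon$ is below a fixed inverse power of $k\Lambda$. Then one can find $r$, and all pairs $(\pi_j,\beta_j)$ with error $\epsilon(k\Lambda)^{O(1)}$ up to order, with probability $1-\epsilon'$ in time $\poly(D,k,\Lambda,\log\frac1{\epsilon\epsilon'})$.
\end{lemma}

In Lemma~\ref{lem:tensor}, $r$ is the number of eigenvalues of the given matrix that exceed $\Lambda^{-3}/2$.

\begin{lemma}[Estimation in a group]\label{lem:estimate}
Fix a constant $b$ and let $Q_0$ be large in terms of $b$. Let $f$ be a product of at most six factors, each equal to $y$ or to some $\ip ax$ with $\|a\|\lesssim1$. From $n=d\cdot\poly(Q,\log d)$ samples one can estimate $\E_Jf$, $\E_J[fx]$ and $\E_J[fxx^\top]$ to error $Q^{-b}$ with probability $1-Q^{-b}$. One can also whiten the group. The resulting matrices can be applied to a vector in time $nd\cdot\poly(Q)$.
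\end{lemma}

\begin{proof}
We treat the matrix; the scalar and the vector need only Chebyshev's inequality. Average $Y=1_{x\in R}\,fxx^\top$ and divide by the empirical mass of $R$. The true mass is at least $p_{\min}/2$. By Cauchy--Schwarz and~\eqref{eq:moments}, using $1_{x\in R}$ instead of $1_{\ell\in J}$ causes a bias $\lesssim e^{-Q/2}$ in operator norm. Also by~\eqref{eq:moments}, $\|\E Y^2\|\lesssim d$. Taking $q$ of order $\log n$ there gives $\E\max_j\|Y_j\|^2\lesssim d^2(\log n)^{O(1)}$. By Lemma~\ref{lem:matrix}, the expected sampling error is
$$\lesssim\sqrt{d\log d/n}+d(\log nd)^{O(1)}/n .$$
Markov's inequality finishes the estimate.

For whitening, \eqref{eq:smallball} shows that the estimate $\hat C$ of $\E_J[xx^\top]$ has its spectrum in $[1/(16\sigma^2),2\sigma^2]$. Let $B$ be the binomial series for $\hat C^{-1/2}$ in powers of $I-\hat C/(2\sigma^2)$, truncated after $O(\sigma^4\log(\sigma/\eta))$ terms. Every empirical matrix is a sum of $n$ rank-one terms, which gives the time bound.
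\end{proof}

\end{document}
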